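# Sliding formations in monotone consensus protocols with applications to asymmetric quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consensus protocol with non-odd or discontinuous couplings can carry all agents off to infinity. We ask how fast they travel and whether they agree on the way. The couplings are nondecreasing functions of the relative states, unbounded in both directions, the digraph contains a spanning tree, and solutions are taken in Filippov's sense. We prove that both questions are decided by the *sliding formations*, the solutions that translate rigidly at constant velocity. Their velocities form a compact interval, which is exactly the set of long-run drift rates. All solutions reach consensus asymptotically if and only if every sliding formation is a consensus.

We then consider the quantizer that rounds relative states down to multiples of $\Delta$. On a connected undirected graph, every solution locks into a formation in finite time. Exact agreement is reached from all initial states if and only if the graph has a larger average degree than each of its proper induced subgraphs. Over such connected graphs with $n$ nodes and unit weights, the worst final disagreement is $(n^3/64+O(n^2))\Delta$. On strongly connected digraphs with integer weights, deciding whether all solutions reach agreement is coNP-complete.

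## I. Introduction

Agents running a consensus protocol rarely know their relative states exactly. Sensors are biased, converters have finite resolution, and fixed-point arithmetic discards low-order bits. These effects replace the linear coupling by a monotone function that may be neither continuous nor odd. A basic example is the asymmetric quantizer $q^a(s)=\Delta\lfloor s/\Delta\rfloor$.

Work on quantized consensus falls into two groups. In the first, the states themselves are quantized; see [3] for continuous time and [4], [5] for discrete-time schemes that round down. In the second, the quantizer acts on relative states, as in [6] for undirected graphs. Wei, Yi, Sandberg and Johansson [1] (see also [2]) treat monotone couplings of relative states on undirected graphs, directed rings and directed trees. They prove convergence under oddness or under conditions at the origin. They also observe that a non-odd coupling such as $q^a$ lets two agents run off to infinity together. This behavior is called *sliding consensus* in [7] and [1], and both papers seek hypotheses that exclude it.

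We ask instead what a sliding network does. How fast does it move, and do its agents agree while it moves? When only relative states matter, a common drift may be harmless although disagreement is not.

The closest result we know is that of Li, Wang and Li [8]. They characterize consensus of the signum protocol on arbitrary digraphs, with every relay convexified independently, by comparing the speeds of the highest and lowest groups of agents. For continuous monotone systems that commute with translations, rigid motions are the eigenvectors of nonlinear Perron–Frobenius theory [9], [10], and convergence is studied in [11]. Differentiable shifted sensing maps are treated in [12]. Cut conditions for sign couplings on undirected graphs appear in [13], [14]. These results do not cover general discontinuous monotone couplings on digraphs, whose Filippov solutions need not be unique or preserve the order of initial states.

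This paper makes two contributions. The first concerns digraphs containing a spanning tree, with nondecreasing couplings that are unbounded in both directions. We show that rigidly translating solutions determine the drift of all Filippov solutions and decide whether all of them reach consensus. This gives necessary and sufficient conditions for boundedness and for consensus, without oddness, continuity or sign preservation.

The second concerns $q^a$. On connected undirected graphs we determine the final motion and show that exact finite-time agreement holds precisely on the strictly balanced graphs of random graph theory. With unit weights these include all trees and all connected regular graphs, while the worst graphs leave a disagreement of $(n^3/64+O(n^2))\Delta$. On digraphs containing a spanning tree we obtain an exact criterion, and for integer weights we show that checking it is coNP-complete.

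Section II collects notation and tools. Section III treats drift and Section IV treats consensus. Section V applies the results to the asymmetric quantizer, and Section VI concludes.

## II. Preliminaries

Let $\mathcal G$ be a fixed weighted digraph on $\mathcal I=\{1,\dots,n\}$, $n\ge2$, with weights $a_{ij}\ge0$ and $a_{ii}=0$. Agent $i$ receives information from its neighbors $N_i=\{j:a_{ij}>0\}$. Its degree is $d_i=\sum_ja_{ij}$, and the Laplacian is $L=\operatorname{diag}(d)-[a_{ij}]$. The graph *contains a spanning tree* if there is a root, and every other node $i$ can be given a parent in $N_i$, so that following parents always leads to the root.

The graph is undirected if $a_{ij}=a_{ji}$. In that case $w(S)$ is the total weight of the edges inside $S$, each counted once, and $\operatorname{cut}(S)$ is the total weight of the edges between $S$ and $S^c$.

We write $\mathbf 1$ for the all-ones vector and $\mathbf 1_S$ for the indicator of $S$. For $x\in\mathbb R^n$, the sets of indices of its largest and smallest entries are $\alpha(x)$ and $\beta(x)$. Its *width* is $D(x)=\max x-\min x$. Floors and inequalities of vectors are taken entrywise.

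For a measurable, locally bounded $X:\mathbb R^n\to\mathbb R^n$, the Filippov map is
$$\mathcal F[X](x)=\bigcap_{\delta>0}\ \bigcap_{Z\text{ null}}\overline{\mathrm{co}}\,X\big(\{y:\|y-x\|<\delta\}\setminus Z\big).$$
A *solution* is a locally absolutely continuous function with $\dot x\in\mathcal F[X](x)$ almost everywhere, taken on its maximal forward interval. It *reaches consensus* if $D(x(t))\to0$. The common value is allowed to drift.

**Property II.1** ([15], [16]).

(i) $\mathcal F[X]$ is locally bounded and has a closed graph and nonempty compact convex values. Solutions exist from every initial state and continue as long as they stay bounded. A uniform limit of solutions on a compact interval is a solution.

(ii) For a solution $x$ and any $t>0$, every limit point of $(x(t)-x(t-h))/h$ as $h\downarrow0$ lies in $\mathcal F[X](x(t))$.

(iii) If $V$ is convex and $X=-\nabla V$ almost everywhere, then $\mathcal F[X]=-\partial V$.

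**Lemma II.2.** If $x$ is absolutely continuous, then for almost all $t$ we have $\frac{d}{dt}\max x(t)=\dot x_i(t)$ for every $i\in\alpha(x(t))$. The same holds for the minimum and $\beta(x(t))$.

*Proof.* The nonnegative function $\max x-x_i$ vanishes at $t$, so its derivative there is zero whenever it exists. ∎

**Lemma II.3.** Let $\phi$ be a continuous map from a box $[\underline z,\overline z]\subset\mathbb R^n$ to $\mathbb R^n$. There is a point $z$ of the box such that, for every $i$, $\phi_i(z)<0$ implies $z_i=\underline z_i$, and $\phi_i(z)>0$ implies $z_i=\overline z_i$.

*Proof.* Apply Brouwer's theorem to $z\mapsto z+\phi(z)$ followed by projection onto the box. ∎

## III. Drift of Systems with Nonlinear Communication

We consider the protocol
$$\dot x_i=f_i(x):=\sum_{j\in N_i}a_{ij}\,g_{ij}(x_j-x_i). \tag{1}$$
This is the model of [1, Sec. IV], with $g_{ij}(s)$ in place of $-g_{ij}(-s)$. The following assumption is in force throughout.

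**Assumption III.1.** The graph $\mathcal G$ contains a spanning tree. Every $g_{ij}:\mathbb R\to\mathbb R$ is nondecreasing, and $g_{ij}(s)\to\pm\infty$ as $s\to\pm\infty$.

Write $F=\mathcal F[f]$, and note that $F(x+s\mathbf 1)=F(x)$. A *sliding formation* with shape $z$ and velocity $\lambda$ is a solution of the form $z+\lambda t\mathbf 1$. Equivalently,
$$\lambda\mathbf 1\in F(z).$$
The value $\lambda=0$ is allowed. Let $\Lambda$ be the set of velocities of all sliding formations.

We describe $F$ by rules for breaking ties. An *order* is a vector $\sigma$ whose entries are a permutation of $1,\dots,n$. Put
$$f^\sigma(x)=\lim_{\varepsilon\downarrow0}f(x+\varepsilon\sigma).$$
Thus $f^\sigma_i$ uses the right limit of $g_{ij}$ if $\sigma_j>\sigma_i$, and the left limit otherwise. For a probability distribution $\mu$ on orders and $0<\varepsilon\le1/n$, put
$$f^\mu(x)=\mathbb E\,f^\sigma(x),\qquad f^{\mu,\varepsilon}(x)=\mathbb E\,f\big(x+\varepsilon(\sigma+\xi)\big),$$
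where $\sigma\sim\mu$ and $\xi$ is independent and uniform on $[0,\frac12]^n$.

**Property III.2.**

(i) $F(x)$ is the set of all $f^\mu(x)$.

(ii) The map $f^{\mu,\varepsilon}$ is continuous, and $f^{\mu,\varepsilon}(x)\to f^\mu(x)$ as $\varepsilon\to0$. If $\varepsilon_k\to0$, $x^k\to x$ and $f^{\mu_k,\varepsilon_k}(x^k)\to u$, then $u\in F(x)$.

(iii) Let $\phi$ be $f^\mu$ or $f^{\mu,\varepsilon}$. If $i\in\alpha(x-y)$, that is, if $x_j-x_i\le y_j-y_i$ for all $j$, then $\phi_i(x)\le\phi_i(y)$.

*Proof.* If $h\to0$ with distinct entries ordered like $\sigma$, then $f(x+h)\to f^\sigma(x)$. These $n!$ open cones cover $\mathbb R^n$ up to a null set. This proves (i), and with bounded convergence it proves the pointwise limit in (ii).

The map $f^{\mu,\varepsilon}$ is a finite mixture of averages of $f$ over small translated cubes. It is therefore continuous, and the last claim in (ii) follows from the definition of $F$. Claim (iii) follows from the monotonicity of each $g_{ij}$. ∎

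Set $K=\max_i\sum_{j\in N_i}a_{ij}(|g_{ij}(1)|+|g_{ij}(-1)|)$.

**Lemma III.3.** Let $u=f^\mu(x)$ or $u=f^{\mu,\varepsilon}(x)$. The following hold, with constants independent of $x,\mu,\varepsilon$.

(i) $u_i\le K$ for $i\in\alpha(x)$, and $u_i\ge-K$ for $i\in\beta(x)$.

(ii) For $R,C\ge0$ there are $B=B(R)\ge1$ and $R'=R'(R,C)\ge R$ with the following two properties.

- If $M\ge\max x$ and $x_i\ge M-R$, then $u_i\le B$. If also $u_i\ge-C$, then $x_j\ge M-R'$ for all $j\in N_i$.
- If $m\le\min x$ and $x_i\le m+R$, then $u_i\ge-B$. If also $u_i\le C$, then $x_j\le m+R'$ for all $j\in N_i$.

(iii) There is $R_0$ such that $\|u\|_\infty\le K$ implies $D(x)\le R_0$.

*Proof.* We have $u_i=\sum_ja_{ij}\nu_{ij}$ with
$$g_{ij}(x_j-x_i-1)\le\nu_{ij}\le g_{ij}(x_j-x_i+1).$$
This gives (i). In the first case of (ii), every $\nu_{ij}$ is at most $g_{ij}(R+1)$. If $x_j<M-R'$, then $\nu_{ij}\le g_{ij}(R-R'+1)$, which forces $u_i<-C$ once $R'$ is large. The second case is symmetric.

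For (iii), start at a node of $\alpha(x)$ and apply (ii) along its chain of parents. The root is then within a bounded distance of $\max x$. Likewise it is within a bounded distance of $\min x$. ∎

The next lemma is an eigenvector theorem in the spirit of [9], proved by the classical vanishing discount argument.

**Lemma III.4.** For all $\mu,\varepsilon$ there are $y\in[0,R_0]^n$ with $\min y=0$ and $\lambda_\varepsilon(\mu)\in[-K,K]$ such that $f^{\mu,\varepsilon}(y)=\lambda_\varepsilon(\mu)\mathbf 1$. Moreover,
$$\min f^{\mu,\varepsilon}(x)\le\lambda_\varepsilon(\mu)\le\max f^{\mu,\varepsilon}(x)\quad\text{for all }x, \tag{2}$$
and $\lambda_\varepsilon(\mu)$ is continuous in $\mu$.

*Proof.* For $\delta>0$, apply Lemma II.3 to $\phi(z)=f^{\mu,\varepsilon}(z)-\delta z$ on the box $\|z\|_\infty\le(K+1)/\delta$. By Lemma III.3(i), $\phi_i<0$ on the $i$th upper face and $\phi_i>0$ on the $i$th lower face. The resulting point therefore satisfies $f^{\mu,\varepsilon}(z)=\delta z$.

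Lemma III.3(i) now gives $\|\delta z\|_\infty\le K$, so $D(z)\le R_0$ and $D(f^{\mu,\varepsilon}(z))\le\delta R_0$. Any limit point of $z-(\min z)\mathbf 1$ as $\delta\to0$ serves as $y$.

Property III.2(iii), at an index of $\alpha(x-y)$ and at an index of $\alpha(y-x)$, gives (2). Let $y'$ be the vector obtained for $\mu'$. Then (2) gives
$$|\lambda_\varepsilon(\mu)-\lambda_\varepsilon(\mu')|\le\|f^{\mu,\varepsilon}(y')-f^{\mu',\varepsilon}(y')\|_\infty,$$
which is at most a constant times $\|\mu-\mu'\|_1$. ∎

**Theorem III.5.** Under Assumption III.1, the following hold.

(i) $\Lambda$ is a nonempty compact interval $[\lambda_-,\lambda_+]$.

(ii) All solutions of (1) exist on $[0,\infty)$. There is a constant $R_*$ such that every solution satisfies $D(x(t))\le R_*$ for all large $t$.

(iii) For every solution there is a constant $C$ such that
$$\lambda_-t-C\le x_i(t)\le\lambda_+t+C\qquad(i\in\mathcal I,\ t\ge0).$$

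Consequently, the limit points of $x_i(t)/t$, over all solutions, form exactly $\Lambda$. All solutions are bounded if and only if $\Lambda=\{0\}$.

*Proof.* *(i)* Let $\varepsilon\to0$ in Lemma III.4. By Property III.2(ii), every limit point of $(y,\lambda_\varepsilon(\mu))$ is the shape and velocity of a formation, so $\Lambda\neq\emptyset$. By Lemma III.3, every formation has $|\lambda|\le K$ and $D(z)\le R_0$. Shapes may be translated and $F$ has a closed graph, so $\Lambda$ is compact. Let $\lambda_-$ and $\lambda_+$ be its minimum and maximum. Passing to the limit in (2) gives
$$\min u\le\lambda_+\qquad\text{for all }x\text{ and all }u\in F(x). \tag{3}$$

Choose $z^\pm,\mu^\pm$ with $f^{\mu^\pm}(z^\pm)=\lambda_\pm\mathbf 1$. By (2) at $x=z^\pm$, we have $\lambda_\varepsilon(\mu^\pm)\to\lambda_\pm$. Let $\lambda_-<\lambda<\lambda_+$. For small $\varepsilon$, continuity gives a mixture $\mu_\varepsilon$ of $\mu^-$ and $\mu^+$ with $\lambda_\varepsilon(\mu_\varepsilon)=\lambda$. A limit point of the corresponding vectors $y$ shows that $\lambda\in\Lambda$.

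*(ii)* Lemmas II.2 and III.3(i) give $\frac d{dt}\max x\le K$ and $\frac d{dt}\min x\ge-K$. Hence solutions exist for all time. We claim that there is $R_1$ such that every solution satisfies
$$D(x(1))>D(x(0))-1\ \Longrightarrow\ D(x(0))\le R_1. \tag{4}$$

Put $M=\max x(0)+K$ and $m=\min x(0)-K$, so that all states lie in $[m,M]$ during $[0,1]$. Call a pair $(i,j)$ *$R$-extreme at $t$* if $x_i(t)\ge M-R$ and $x_j(t)\le m+R$. Under the hypothesis of (4), some pair is $(2K+1)$-extreme at time $1$.

Suppose $(i,j)$ is $R$-extreme at $t\in[1/n,1]$. Set
$$B=B(R+1),\qquad\tau=\min\{1/n,\,1/(2B)\},\qquad C=3(R+1)/\tau.$$
While $x_i\ge M-R-1$ we have $\dot x_i\le B$. Following the solution backwards from $t$, we see that both bounds hold on $[t-\tau,t]$, the second almost everywhere. Let $E$ be the subset of this interval where $\dot x_i<-C$. Then
$$-R\le x_i(t)-x_i(t-\tau)\le1-C|E|,$$
so $|E|\le\tau/3$. Symmetrically, $x_j\le m+R+1$ on the interval, and $\dot x_j>C$ only on a set of measure at most $\tau/3$.

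There is therefore a time in $[t-\tau,t]$ at which $\dot x\in F(x)$, $\dot x_i\ge-C$ and $\dot x_j\le C$. By Lemma III.3(ii), the parents of $i$ and $j$ form an $R'(R+1,C)$-extreme pair at that time. Here the root counts as its own parent.

After $n-1$ such steps, both nodes are the root. Thus $M-m$ is bounded independently of the solution, which proves (4). Applying (4) to every unit interval gives
$$D(x(t+1))\le\max\{D(x(t))-1,\ R_1+2K\},$$
and (ii) follows.

*(iii)* We first show that
$$\min\big(x(t_1)-x(0)\big)\le\lambda_+t_1\qquad(t_1>0). \tag{5}$$
If not, there is $\lambda>\lambda_+$ such that $y(t)=x(t)-\lambda t\mathbf 1$ satisfies $y_i(t_1)>y_i(0)$ for all $i$. Let $z_i=\max_{[0,t_1]}y_i$. Group the nodes by the *first* time at which $y_i$ attains $z_i$. This gives groups $I_1,\dots,I_p$ with times $0<s_1<\dots<s_p$.

For $i\in I_r$, the left difference quotients of $x_i$ at $s_r$ are at least $\lambda$. By Properties II.1(ii) and III.2(i), there is $\mu_r$ with
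$$f_i^{\mu_r}(y(s_r))\ge\lambda\qquad(i\in I_r).$$
Draw $\sigma^r\sim\mu_r$ independently. Let $\sigma$ rank the nodes of $I_r$ among themselves as $\sigma^r$ does, and place earlier groups above later ones.

Fix $i\in I_r$. For every $j$ we have $z_j-z_i\ge y_j(s_r)-y_i(s_r)$, and one of three cases occurs.

- If $j\in I_r$, equality holds, and $\sigma$ and $\sigma^r$ select the same one-sided limit of $g_{ij}$.
- If $j$ lies in an earlier group, $\sigma$ selects the right limit.
- If $j$ lies in a later group, the inequality is strict.

In each case the $j$th term of $f_i^\sigma(z)$ is at least that of $f_i^{\sigma^r}(y(s_r))$. Taking expectations gives $u\in F(z)$ with $u\ge\lambda\mathbf 1$. This contradicts (3) and proves (5).

By (5), $\max x(t)\le\max x(0)+\lambda_+t+D(x(t))$. Together with (ii), this is the upper bound. The lower bound follows on replacing $x$ by $-x$ and $g_{ij}(s)$ by $-g_{ij}(-s)$. The final statements follow because every $\lambda\in\Lambda$ is attained by a formation. ∎

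For a common coupling on an undirected graph, boundedness depends only on the behavior of the coupling at the origin.

**Corollary III.6.** Let $\mathcal G$ be connected and undirected, and let all $g_{ij}$ equal one function $g$ as in Assumption III.1. All solutions are bounded if and only if $g(0^-)+g(0^+)=0$.

*Proof.* Put $\theta=g(0^-)+g(0^+)$ and let $f^\mu(z)=\lambda\mathbf 1$. Summing over $S=\alpha(z)$ and over $T=\beta(z)$ gives
$$|S|\lambda\le\theta w(S)+g(0^-)\operatorname{cut}(S),\qquad|T|\lambda\ge\theta w(T)+g(0^+)\operatorname{cut}(T).$$
If $\theta=0$, then $g(0^-)\le0\le g(0^+)$, so $\lambda=0$. If $\theta>0$, then $g(0^+)>0$, and $w(T)+\operatorname{cut}(T)>0$ gives $\lambda>0$. The case $\theta<0$ is symmetric. Now apply Theorem III.5. ∎

## IV. Consensus of Systems with Nonlinear Communication

A formation of positive width is an obstruction to consensus. We now show that it is the only one.

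**Theorem IV.1.** Under Assumption III.1, the following are equivalent.

(a) Every solution of (1) reaches consensus.

(b) The shape of every sliding formation lies in $\operatorname{span}\{\mathbf 1\}$.

(c) For every $x\notin\operatorname{span}\{\mathbf 1\}$ and every $u\in F(x)$,
$$\min_{i\in\alpha(x)}u_i<\max_{i\in\beta(x)}u_i.$$

Suppose in addition that, for some $\delta>0$, every $g_{ij}$ is constant on $(-\delta,0)$ and on $(0,\delta)$. For disjoint nonempty $S,T\subset\mathcal I$, put $z^{S,T}=\eta(\mathbf 1_S-\mathbf 1_T)$ with $0<\eta<\delta/2$. Then (a)–(c) are equivalent to
$$\gamma:=\min_{S,T,\mu}\Big[\max_{i\in T}f^\mu_i(z^{S,T})-\min_{i\in S}f^\mu_i(z^{S,T})\Big]>0, \tag{6}$$
and in that case $D(x(t))=0$ for all $t\ge D(x(0))/\gamma$.

*Proof.* *(i) (a) implies (b).* The width of a formation is constant.

*(ii) (b) implies (c).* Suppose that (c) fails at $x$ and $u=f^\mu(x)$. Write $S=\alpha(x)$, $T=\beta(x)$ and $f^\varepsilon=f^{\mu,\varepsilon}$. Let $y^\varepsilon,\lambda_\varepsilon$ be given by Lemma III.4. Along a subsequence they converge to the shape and velocity of a formation. By (b), $y^\varepsilon\to0$. Write $\lambda=\lim\lambda_\varepsilon$.

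For small $\varepsilon$ we have $\alpha(x-y^\varepsilon)\subseteq S$ and $\alpha(y^\varepsilon-x)\subseteq T$. Property III.2(iii) then gives, in the limit, $\min_Su\le\lambda\le\max_Tu$. Since (c) fails,
$$\min_Su=\lambda=\max_Tu. \tag{7}$$

Choose $\eta>0$ such that distinct entries of $x$ differ by more than $3\eta$, and take $\varepsilon$ so small that $\max y^\varepsilon<\eta$. Define a nonempty box by
$$\underline z_i=\begin{cases}2\eta,&i\in S,\\y_i^\varepsilon,&i\notin S,\end{cases}\qquad\qquad\overline z_i=\begin{cases}\eta,&i\in T,\\y_i^\varepsilon+3\eta,&i\notin T.\end{cases}$$
Let $z=z^\varepsilon$ be the point given by Lemma II.3 for $\phi=f^\varepsilon-\lambda_\varepsilon\mathbf 1$.

Suppose $\phi_i(z)<0$, so that $z_i=\underline z_i$. If $i\notin S$, then $z\ge y^\varepsilon$ with equality at $i$, which gives $\phi_i(z)\ge0$. Hence $i\in S$. Now $z_j-z_i\ge0$ for $j\in S$, and $z_j-z_i\ge-2\eta>x_j-x_i$ for $j\notin S$. Therefore $f_i^\varepsilon(z)\ge f_i^\varepsilon(x)$.

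Suppose $\phi_i(z)>0$, so that $z_i=\overline z_i$. Comparison with $y^\varepsilon+3\eta\mathbf 1$ shows in the same way that $i\in T$. Now $z_j-z_i\le0$ for $j\in T$, and $z_j-z_i<3\eta<x_j-x_i$ for $j\notin T$. Therefore $f_i^\varepsilon(z)\le f_i^\varepsilon(x)$.

Thus, for every $i$,
$$\min\{0,\ \min_Sf^\varepsilon(x)-\lambda_\varepsilon\}\le\phi_i(z^\varepsilon)\le\max\{0,\ \max_Tf^\varepsilon(x)-\lambda_\varepsilon\}.$$
Both bounds tend to zero by (7). Any limit point of $z^\varepsilon$ is then the shape of a formation. It is at least $2\eta$ on $S$ and at most $\eta$ on $T$, contrary to (b).

*(iii) (c) implies (a).* By Lemma II.2 and (c), $\frac d{dt}D(x(t))<0$ at almost every time with $D(x(t))>0$. Hence the width is nonincreasing and has a limit $D_\infty$. The solutions
$$t\mapsto x(t+k)-(\min x(k))\mathbf 1,\qquad k=1,2,\dots,$$
are uniformly bounded and uniformly Lipschitz on $[0,1]$. A subsequence converges to a solution of constant width $D_\infty$. The strict decrease just proved forces $D_\infty=0$.

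*(iv) Finite time.* Under the additional hypothesis, $f^\mu(z^{S,T})$ does not depend on $\eta$. Condition (c) implies (6) by compactness.

Conversely, assume (6). Let $D(x)>0$, $S=\alpha(x)$ and $T=\beta(x)$. For small $\eta$ we have $S\subseteq\alpha(x-z^{S,T})$ and $T\subseteq\alpha(z^{S,T}-x)$. Hence $f^\mu_i(x)\le f^\mu_i(z^{S,T})$ on $S$, with the reverse inequality on $T$. By Lemma II.2, $\frac d{dt}D(x(t))\le-\gamma$ at almost every time with positive width. This gives (a) and the time bound. ∎

**Remark IV.2.** Comparisons of two disjoint groups of agents appear in [8], and uniqueness of eigenvectors of continuous monotone maps is tied to pairs of disjoint sets in [10]. Our results concern the Filippov map of the whole field, in which all ties are broken by a common order. They are not claimed for the larger inclusion obtained by convexifying each edge separately, as in [8].

## V. Applications for the Asymmetric Quantizer

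Let every $g_{ij}$ be $q^a$. Dividing the states by $\Delta$ gives
$$\dot x_i=\sum_ja_{ij}\lfloor x_j-x_i\rfloor. \tag{8}$$
All widths and velocities below are to be multiplied by $\Delta$.

For noninteger $s$ we have $\lfloor s\rfloor+\lfloor-s\rfloor=-1$. By Property III.2(i), every $u\in F(x)$ therefore has the form
$$u_i=\sum_ja_{ij}\nu_{ij},\qquad\nu_{ij}+\nu_{ji}=-1,\qquad x_j-x_i-1\le\nu_{ij}\le x_j-x_i. \tag{9}$$

### A. Undirected graphs

Let $\rho=w(\mathcal I)/n$, which is half the average degree. The graph is *strictly balanced* if
$$w(S)/|S|<\rho\qquad\text{for every nonempty }S\subsetneq\mathcal I.$$
The term comes from random graph theory [17] and is unrelated to weight balance of digraphs. Define
$$b=\tfrac12d-\rho\mathbf 1,\qquad Q(k)=\tfrac12k^\top Lk+b^\top k\quad(k\in\mathbb Z^n).$$
Since $\mathbf 1^\top b=0$, minimizing $Q$ means finding the integer vectors closest to $-L^\dagger b$ in the seminorm defined by $L$, where $L^\dagger$ is the pseudoinverse.

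**Theorem V.1.** Consider (8) on a connected weighted undirected graph.

(i) Each initial state has a unique solution. After a finite time it equals $z-\rho t\mathbf 1$ for some $z$ with $\mathbf 1^\top z=\mathbf 1^\top x(0)$.

(ii) A vector $z$ is the shape of a formation if and only if $\lfloor z+s\mathbf 1\rfloor$ minimizes $Q$ for every $s\in[0,1)$.

(iii) All solutions reach consensus if and only if the graph is strictly balanced. They then agree exactly after a finite time.

(iv) If the weights are integers and $\gcd(w(\mathcal I),n)=1$, the shape is unique up to translation, and all its differences $z_i-z_j$ are integers.

*Proof.* *(i)* Let $\psi$ be the piecewise linear interpolation of $s^2/2$ at the integers. It is even and convex, with $\psi'(s)=\lfloor s\rfloor+\frac12$ at nonintegers. Summing over edges, put
$$V(x)=\sum_{\{i,j\}}a_{ij}\psi(x_i-x_j)+b^\top x.$$
This function is convex and invariant under translation along $\mathbf 1$. Almost everywhere, $\nabla V=-f-\rho\mathbf 1$. Hence $F=-\partial V-\rho\mathbf 1$. In particular, all formations have velocity $-\rho$, and their shapes are the minimizers of $V$.

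The function $y=x+\rho t\mathbf 1$ satisfies $\dot y\in-\partial V(y)$. Monotonicity of $\partial V$ gives uniqueness. The sum $\mathbf 1^\top y$ is constant, so $y$ stays in a compact set by Theorem III.5(ii). On this set $\partial V$ takes finitely many values. Those not containing $0$ have distance at least some $\kappa>0$ from $0$.

For almost every $t$, the vector $\zeta=-\dot y(t)$ lies in $\partial V(y(t))$, so $s\mapsto V(y(s))-\zeta^\top y(s)$ is minimal at $s=t$. Hence
$$\tfrac d{dt}V(y(t))=-\|\dot y(t)\|^2,$$
which is at most $-\kappa^2$ until $y$ reaches a minimizer. This must happen in finite time, and $y$ stays there by uniqueness.

*(ii)* Let $s$ be uniform on $[0,1)$. Then $\lfloor x_i+s\rfloor$ has mean $x_i$. The difference $\lfloor x_i+s\rfloor-\lfloor x_j+s\rfloor$ takes only the values $\lfloor x_i-x_j\rfloor$ and $\lceil x_i-x_j\rceil$, between which $\psi$ is linear. Therefore
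$$V(x)=\int_0^1Q(\lfloor x+s\mathbf 1\rfloor)\,ds. \tag{10}$$
Also $V=Q$ on $\mathbb Z^n$, so the two minima agree. The integrand is a right-continuous step function, and (ii) follows.

*(iii)* We have $Q(0)=Q(\mathbf 1)=0$ and
$$Q(\mathbf 1_{S^c})=\operatorname{cut}(S)+w(S^c)-\rho|S^c|=\rho|S|-w(S). \tag{11}$$
If all minimizers of $V$ lie in $\operatorname{span}\{\mathbf 1\}$, then (11) is positive for every nonempty proper $S$. This is strict balance.

Conversely, strict balance and (10) give $V>0$ on $[0,1)^n\setminus\operatorname{span}\{\mathbf 1\}$. Since $V(0)=0$, convexity and translation invariance extend this to every $x\notin\operatorname{span}\{\mathbf 1\}$. The claim now follows from (i).

*(iv)* Suppose a minimizer has two distinct fractional parts. By (ii), some $k$ and $k+\mathbf 1_{S^c}$ both minimize $Q$, with $S$ nonempty and proper. But
$$Q(k+\mathbf 1_{S^c})-Q(k)=\mathbf 1_{S^c}^\top Lk+\rho|S|-w(S)$$
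is not an integer, because $n$ does not divide $w(\mathcal I)|S|$. So all minimizers have integer differences. They form a convex set and hence differ only by translations. ∎

**Remark V.2.** Finite-time convergence of nonsmooth gradient flows is a standard mechanism [16], and (10) is the Lovász extension used in discrete convex analysis [18]. Part (iii) is a cut condition of the kind found in [13], [14], with the heterogeneity supplied by the degrees. The link between dense subgraphs and splitting each edge between its ends, as in (9), is known from load balancing [19].

**Example V.3.** With unit weights, trees are strictly balanced because $w(S)\le|S|-1$. Connected regular graphs are strictly balanced because $w(S)=\rho|S|-\frac12\operatorname{cut}(S)$. On these graphs, rounding down gives exact agreement from every initial state. Rounding to the nearest level never does, since every state of width less than $\frac12$ is then at rest. For a single edge the velocity is $-\frac12$; the last example of [1] gives it with the opposite sign.

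**Example V.4.** Take the complete graph on $\{1,2,3,4\}$ and attach node $5$ to node $4$, all with unit weights. Then $\rho=7/5<6/4$. At an integer point, every vector of the form (9) lies in $F$, by the sum rule for $\partial V$. At $z=(0,0,0,0,1)^\top$, choose
$$\nu_{54}=-\tfrac75,\qquad\nu_{4j}=-\tfrac35,\qquad\nu_{jl}=-\tfrac12\qquad(j,l\le3,\ j\ne l).$$
This gives $u=-\frac75\mathbf 1$. By Theorem V.1, every solution ends with node $5$ exactly one quantization step above the others. All solutions are unbounded, yet none is a sliding consensus.

For rounding to the nearest level, the asymptotic width on a connected undirected graph is at most $(n-1)/2$ [6], [1]. Rounding down can be much worse.

**Theorem V.5.** Let $W_n$ be the largest final width of a solution of (8), over all connected undirected graphs with $n$ nodes and unit weights. Then
$$W_n=\frac{n^3}{64}+O(n^2).$$

*Proof.* *(i) Upper bound.* Let $z$ be the shape of a formation. By (9),
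$$(Lz)_i=\rho-\tfrac12d_i+\sum_{j\in N_i}\theta_{ij},\qquad\theta_{ij}=-\theta_{ji}\in[-\tfrac12,\tfrac12].$$
Fix nodes $p\ne q$, and let $L\varphi=\mathbf 1_{\{p\}}-\mathbf 1_{\{q\}}$ with $\varphi_q=0$. The maximum principle gives $0\le\varphi_i\le\varphi_p$. The differences of $\varphi$ along edges form an acyclic unit flow, which is a convex combination of unit flows along simple paths. Thus $|\varphi_i-\varphi_j|\le1$ on each edge, and these differences sum to at most $n-1$. With $\bar\varphi$ the mean of $\varphi$,
$$z_p-z_q=\varphi^\top Lz\le\sum_{\{i,j\}}\Big(\bar\varphi-\frac{\varphi_i+\varphi_j}2\Big)+\frac n2. \tag{12}$$

Take a shortest path $P=(p_0=q,\dots,p_\ell=p)$. Then $\varphi_{p_r}\le r$, and $\varphi_i\le\ell$ for every $i$. Let $U$ be the set of nodes off $P$ with $\varphi_i<\bar\varphi$, and put $k=|U|$ and $\Phi=\sum_{i\in U}\varphi_i$. We split the edges in (12) into three classes.

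- Each node has at most three neighbors on $P$. So at most $3n$ edges meet $P$, and they contribute at most $3n^2$.
- An edge that misses $P$ and has an end outside $U$ contributes at most $|\varphi_i-\varphi_j|/2$. These edges contribute at most $n/2$ in total.
- Every pair in $U$ would contribute a positive amount. So the edges inside $U$ contribute at most $\frac k2(k\bar\varphi-\Phi)$.

List the $n-k$ nodes outside $U$, starting with $p_0,\dots,p_\ell$. Their potentials are at most $0,1,\dots,n-k-1$, respectively. Hence $n\bar\varphi\le\Phi+(n-k)^2/2$. Since $\Phi\ge0$,
$$\frac k2(k\bar\varphi-\Phi)\le\frac{k^2(n-k)^2}{4n}\le\frac{n^3}{64}.$$
It follows that $W_n\le n^3/64+3n^2+n$.

*(ii) Lower bound.* Attach a path of $\ell=\lfloor n/2\rfloor$ new nodes to a complete graph on $n-\ell$ nodes. Then $\rho=n/8+O(1)$. Consider an edge $\{i,j\}$ of this tail, with $i$ the outer end and $r$ nodes on the outer side. For a formation with shape $z$, summing (9) over those $r$ nodes gives
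$$-\rho r=-(r-1)+\nu_{ij}\ge-r+z_j-z_i.$$
Thus $z_i-z_j\ge(\rho-1)r$. Summing over $r=1,\dots,\ell$ gives
$$D(z)\ge(\rho-1)\frac{\ell(\ell+1)}2=\frac{n^3}{64}+O(n^2).\qquad∎$$

### B. Directed graphs

For $i\in S$, let $p_i^\mu(S)$ be the expectation under $\mu$ of $\sum_{j\in S:\,\sigma_j<\sigma_i}a_{ij}$. Define
$$\operatorname{bot}(T)=\max_\mu\min_{i\in T}p_i^\mu(T),\qquad\operatorname{top}(S)=\min_\mu\max_{i\in S}\Big(p_i^\mu(S)+\sum_{j\notin S}a_{ij}\Big).$$
The first bounds from above the speed at which $T$ descends while it is the lowest group. The second bounds from below the speed at which $S$ descends while it is the highest group.

**Corollary V.6.** On a digraph containing a spanning tree, all solutions of (8) reach consensus if and only if
$$\operatorname{bot}(T)<\operatorname{top}(S)\qquad\text{for all disjoint nonempty }S,T. \tag{13}$$
They then agree exactly after a finite time.

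*Proof.* We have $-f_i^\mu(z^{S,T})=p_i^\mu(T)$ on $T$, and $-f_i^\mu(z^{S,T})=p_i^\mu(S)+\sum_{j\notin S}a_{ij}$ on $S$. The distributions of the orders within $S$ and within $T$ can be chosen independently. So (6) is (13). ∎

**Example V.7.** On a directed ring with arbitrary positive weights, every nonempty proper set contains a node whose only neighbor lies outside it. Hence $\operatorname{bot}(T)=0<\operatorname{top}(S)$, and all solutions agree in finite time. For unit weights, $-F(0)$ is the convex hull of the nonconstant vectors in $\{0,1\}^n$, so
$$\Lambda=\Big[-\frac{n-1}n,\ -\frac1n\Big].$$
For $n\ge3$, agreement is therefore guaranteed although the drift rate is not determined.

Strict balance can be tested in polynomial time. Indeed, $Q(\mathbf 1_U)=\frac12\operatorname{cut}(U)+\sum_{i\in U}b_i$, and one minimum cut computation minimizes this over the sets that contain one given node and omit another. Unless P = NP, digraphs admit no such test. Hardness of deciding consensus is known for switched linear systems [21]. Here both the graph and the protocol are time-invariant.

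**Theorem V.8.** Given a strongly connected digraph with nonnegative integer weights, it is coNP-complete to decide whether all solutions of (8) reach consensus. This remains true for weights bounded by a polynomial in $n$.

*Proof.* *(i) Membership.* A failure of (6) is witnessed by $S$, $T$ and $\mu$. By Carathéodory's theorem, $\mu$ may be supported on at most $n+1$ orders. Given the sets and these orders, the existence of $\mu$ is a linear feasibility problem of polynomial size.

*(ii) Construction.* We use the following result of Perrot and Pham [20, Lemma 4 and Theorem 2]. Let $H$ be a simple digraph in which each node has equal in-degree and out-degree, and let $\operatorname{mas}(H)$ be the largest size of an acyclic set of arcs. Given $H$ and an integer $\kappa$, it is NP-hard to decide whether $\operatorname{mas}(H)\ge\kappa$.

Let $H$ have node set $J=\{1,\dots,N\}$, with $N\ge2$ and $1\le\kappa\le N^2$. Put $h_{ij}=1$ if $j\to i$ is an arc and $h_{ij}=0$ otherwise, so that
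$$\operatorname{mas}(H)=\max_\sigma\sum_{\sigma_j<\sigma_i}h_{ij}.$$
Set $M=4N$, add a node $0$, and define
$$a_{ij}=M+h_{ij}\quad(i,j\in J,\ i\ne j),\qquad a_{10}=1,\qquad a_{01}=c:=\frac{M(N-1)}2+\frac\kappa N.$$
All other weights are zero. This digraph is strongly connected. Multiplying the weights by $N$ makes them polynomially bounded integers and does not affect (13).

*(iii) Only one pair can fail.* Let $S,T$ be disjoint and nonempty, with $s=|S\cap J|$ and $t=|T\cap J|$. Averaging over the nodes of $T\cap J$ and of $S\cap J$ gives
$$\operatorname{bot}(T)\le\frac{M(t-1)}2+N\quad(t\ge1),\qquad\operatorname{top}(S)\ge\frac{M(2N-s-1)}2\quad(s\ge1).$$
Also $\operatorname{bot}(\{0\})=0$ and $\operatorname{top}(\{0\})=c$.

- If $s,t\ge1$, then $s+t\le N$, so $\operatorname{top}(S)-\operatorname{bot}(T)\ge MN/2-N>0$.
- If $T=\{0\}$, then $\operatorname{top}(S)\ge M(N-1)/2>0$.
- If $S=\{0\}$ and $T\ne J$, then $\operatorname{bot}(T)\le M(N-2)/2+N<c$.

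So (13) fails exactly when $\operatorname{bot}(J)\ge c$. It remains to prove
$$\operatorname{bot}(J)=\frac{M(N-1)}2+\frac{\operatorname{mas}(H)}N. \tag{14}$$

*(iv) Proof of (14).* Only the order within $J$ matters. For such orders,
$$p_i^\mu(J)=M\,\mathbb E(\sigma_i-1)+r_i^\mu,\qquad r_i^\mu=\mathbb E\sum_{j:\,\sigma_j<\sigma_i}h_{ij}\in[0,N-1].$$
Averaging over $i$ gives "$\le$" in (14).

For the reverse inequality, relabel $J$ so that the identity order attains $\operatorname{mas}(H)$. For $k=1,\dots,N$, let $\sigma^k$ be its cyclic shift with node $k$ on top. Moving the bottom node to the top changes $\sum_{\sigma_j<\sigma_i}h_{ij}$ by that node's in-degree minus its out-degree, which is zero. So every $\sigma^k$ attains $\operatorname{mas}(H)$.

Give $\sigma^k$ probability $\mu_k$. With indices modulo $N$,
$$p_{i+1}^\mu(J)-p_i^\mu(J)=M(1-N\mu_i)+r_{i+1}^\mu-r_i^\mu.$$
The continuous map
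$$\mu\longmapsto\Big(\frac1N+\frac{r_{i+1}^\mu-r_i^\mu}{MN}\Big)_{i\in J}$$
sends the probability simplex into itself, so it has a fixed point. At that point all $p_i^\mu(J)$ are equal. They therefore equal their average, which is the right side of (14).

Thus some solution fails to reach consensus if and only if $\operatorname{mas}(H)\ge\kappa$. ∎

## VI. Conclusion

For nondecreasing couplings that are unbounded in both directions, on fixed digraphs containing a spanning tree, sliding formations determine the possible drift rates of Filippov solutions. They also decide whether all solutions are bounded and whether all reach consensus. For the asymmetric quantizer on connected undirected graphs, the drift velocity is $-\rho\Delta$ and exact agreement is equivalent to strict balance. With unit weights, the worst final disagreement is $(n^3/64+O(n^2))\Delta$. For integer-weighted digraphs the agreement question is coNP-complete. We have not determined its complexity for digraphs with unit weights.
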